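\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\B}{{\mathbb B}}
\newcommand{\id}{{\textnormal{id}}}

\title{Machines of almost finite depth:\\ a nonlinear distance formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A map is a {\em machine of finite depth}, in the sense of Vertechi and Bergomi,
exactly when all its Jacobians are strictly triangular with respect to one
cofiltration. We ask whether this criterion is stable. If every Jacobian is
within $\varepsilon$ of a strictly triangular operator, is the map uniformly
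close to a machine of finite depth? For linear maps, Arveson's distance formula
gives a positive answer with no loss. We solve the nonlinear problem up to
universal constants. For a cofiltration of length $d$, the cost of nonlinearity
is $\int_{1/d}^1 \omega(t)\,dt/t$, where $\omega$ is the modulus of continuity
of the forbidden part of the Jacobian. The worst distance is of order
$\varepsilon\log d$ for $C^1$ maps, and $\varepsilon\log\min(k,d)$ for
polynomial maps of degree $k$. For shift-equivariant maps, a nonlinear form of
Nehari's theorem holds if and only if $\omega$ satisfies the Dini condition.
\end{abstract}

\section{Introduction}

In a feedforward network, no unit may depend on itself or on a later unit.
Vertechi and Bergomi~\cite{VB} express this prohibition without coordinates.
They regard a network as an endofunction $f$ of a single space $X$, and an
architecture as a chain of subspaces, the {\em depth cofiltration}. When $f$
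respects such a chain, the equation $x = x_0 + f(x)$ is solved in finitely many
steps~\cite[Theorem~1]{VB}. The property can be tested infinitesimally: $f$
respects the chain if and only if each of its Jacobians
does~\cite[Proposition~3]{VB}. It can also be enforced, by {\em masking} the
forbidden connections of a given layer~\cite[Section~3]{VB}.

The test is exact, whereas a learned map may pass it only approximately. One
would like to conclude that such a map can be replaced by a feedforward one,
with an error that does not grow with the depth. For linear maps this is
true, although masking is the wrong way to prove it. The mask can lose a factor
logarithmic in the depth~\cite{KP}, while a suitable adjustment of the allowed
connections loses nothing~\cite{Arveson}. For nonlinear maps the adjustment
cannot be made one point at a time, because the adjusted Jacobians need not be
the Jacobians of any map.

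\paragraph{Aim.}
We want to know how far a map can be from the machines of finite depth, given
how far its Jacobians are from the linear ones.

\paragraph{Contributions.}
Fix a cofiltration of length $d$ on a Euclidean space, and measure distances
between maps uniformly on the unit ball. All constants below are independent of
the depth and of the widths of the layers.
\begin{enumerate}
\item Suppose that the Jacobian of $f$, taken modulo strictly triangular
operators, has modulus of continuity $\omega$. Then the distance from $f$ to the
machines with the given cofiltration exceeds that of $Df(0)$ by at most
$14\int_{1/d}^1\omega(t)\,dt/t$ (\cref{thm:upper}). For linear $f$, this is
Arveson's formula.
\item The integral is optimal up to a constant, for every modulus and every
cofiltration (\cref{thm:lower}). In particular, for general $C^1$ maps the
logarithm lost by the mask cannot be avoided. With one neuron per layer, it
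cannot be avoided even by changing the architecture (\cref{thm:free}).
\item For polynomial maps of degree $k$, the loss is of order $\log\min(k,d)$
(\cref{thm:polynomial}).
\item For shift-equivariant maps on infinite time series, a causal
approximation with bounded error always exists if and only if
$\int_0^1\omega(t)\,dt/t<\infty$ (\cref{thm:nehari}).
\end{enumerate}

\paragraph{Structure.}
\Cref{sec:stability} contains the positive results. We formulate the problem in
\cref{sec:defect}, analyze the mask in \cref{sec:masking}, and improve on it in
\cref{sec:correction}. \Cref{sec:obstructions} builds the examples that show
these results to be sharp. \Cref{sec:equivariant} treats infinite time series.
A smoothing argument is deferred to \cref{sec:smoothing}.

\section{Stability}
\label{sec:stability}

The exact theory has an algebraic counterpart. Polynomial maps with strongly
nilpotent Jacobian are triangular in suitable linear coordinates~\cite{EH}, and
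the number of blocks is governed by the strong nilpotency index~\cite{deBondt}.
The approximate theory is classical for linear operators. It starts with Nehari's
theorem on convolutions~\cite{Nehari,Page}, and continues with the distance
formulas of Arveson~\cite{Arveson} and Parrott~\cite{Parrott}. The nonlinear
commutant lifting theory of~\cite{BFHT,FT} addresses related questions for
analytic input-output operators, working with their power series term by term.
Here we assume only one derivative, and we estimate the error on a whole ball.

The closest result in spirit concerns isometries instead of triangular maps.
Following work of John~\cite{John}, Kalton~\cite{Kalton} proved that a map from
the unit ball of $\R^n$ to $\R^n$ that distorts distances by a factor
$1\pm\varepsilon$ is within $C\varepsilon(1+\log n)$ of an isometry. An example
of Matou\v{s}kov\'a~\cite{Matouskova} shows that the logarithm is needed. We are
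not aware of a previous study of the triangular problem.

\subsection{Defect}
\label{sec:defect}

Until \cref{sec:equivariant}, $X = X_1\oplus\dots\oplus X_d$ is an orthogonal
sum of $d\ge2$ nonzero, finite-dimensional Euclidean spaces, and $\B$ is its
closed unit ball. Let $\pi_i$ be the orthogonal projection onto
$X_1\oplus\dots\oplus X_i$, with $\pi_0=0$. We write $q_i=\pi_i-\pi_{i-1}$ and
$x_i=q_ix$. The subspaces $V_i=\ker\pi_i$ form a cofiltration
\begin{equation*}
    X = V_0\supset V_1\supset\dots\supset V_d=0.
\end{equation*}
Any depth cofiltration of a Euclidean space takes this form after we prepend
$X$ and delete repetitions.

A map $g$ from $X$ or from $\B$ to $X$ is {\em causal} if
\begin{equation*}
    q_i g = q_i g\pi_{i-1}\quad\text{ for all } i.
\end{equation*}
Causality is thus always strict, and no regularity is implied. The causal maps
in $C^1(X,X)$ are precisely the machines that admit $V$ as a depth
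cofiltration~\cite[Definition~2]{VB}.

\begin{definition}
The {\em defect} of a linear operator $A$ on $X$ is the seminorm
\begin{equation*}
    \|A\|_V=\max_i\|\pi_iA(\id-\pi_{i-1})\|.
\end{equation*}
For $f\in C^1(X,X)$, we set
\begin{equation*}
    \beta(f)=\sup_{x\in\B}\|Df(x)\|_V
    \quad\text{ and }\quad
    \dist(f)=\inf_g\,\sup_{x\in\B}\|f(x)-g(x)\|,
\end{equation*}
where $g$ ranges over the machines with depth cofiltration $V$.
\end{definition}

By \cref{prop:smoothing} in \cref{sec:smoothing}, the infimum does not change if
$g$ ranges over all causal maps on $\B$.

We use Arveson's distance formula~\cite{Arveson} in the following form. For
every operator $A$, there is an operator $\Theta(A)$ such that
\begin{equation}\label{eq:arveson}
    A-\Theta(A)\text{ is causal}
    \quad\text{ and }\quad
    \|\Theta(A)\|=\|A\|_V.
\end{equation}
The formula is usually stated for block triangular matrices with unrestricted
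diagonal~\cite[Chapter~9]{Davidson}. The strict version follows by shifting the
column index by one. We fix a choice of $\Theta$, which need be neither linear
nor continuous.

Causal operators have defect zero, so $\|A\|_V$ is the distance from $A$ to the
causal operators. Hence, $\beta(f)\le\varepsilon$ says that every Jacobian on
$\B$ is within $\varepsilon$ of a linear machine with cofiltration $V$.
Nonlinear approximants do not help with linear maps. Indeed, if $g$ is causal
and $v\in V_{i-1}$ is a unit vector, then $\pi_ig(v)=\pi_ig(-v)$, so that
$\|A x-g(x)\|\ge\|\pi_iAv\|$ at one of the points $x=\pm v$. Therefore
\begin{equation}\label{eq:linear}
    \dist(A)=\|A\|_V=\beta(A).
\end{equation}
Our question is what remains of \cref{eq:linear} for nonlinear maps.

\begin{remark}
One cannot hope to approximate the derivative as well. On $\R\oplus\R$, the map
$f(x_1,x_2)=(0,x_2\sin\nu x_1)$ has $\beta(f)\le1$. For any causal $g$ of class
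$C^1$, however, $\|Df-Dg\|\ge\nu$ at one of the points $(0,\pm1)$.
\end{remark}

\subsection{Masking}
\label{sec:masking}

The defect enters our estimates through one inequality. Let $z,z'\in\B$ with
$z-z'\in V_{k-1}$, and let $A$ be linear. Integrating along the segment
$[z',z]$, we obtain
\begin{equation}\label{eq:segment}
    \big\|\pi_k\big(f(z)-f(z')-A(z-z')\big)\big\|
    \le\max_{y\in[z',z]}\|Df(y)-A\|_V\,\|z-z'\|.
\end{equation}

The mask used in~\cite{VB} for linear layers makes sense for any $f$:
\begin{equation*}
    Mf=\sum_{i=1}^d q_if\pi_{i-1}.
\end{equation*}
It is a machine with cofiltration $V$. Its error is controlled by the classical
dyadic argument of Rademacher and Menshov.

\begin{proposition}\label{prop:mask}
Let $f\in C^1(X,X)$. For all $x\in\B$,
\begin{equation*}
    \|f(x)-Mf(x)\|\le(1+\lceil\log_2d\rceil)\,\beta(f)\,\|x\|.
\end{equation*}
\end{proposition}
\begin{proof}
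Set $\pi_j=\id$ for $j>d$. Let $b_{-1}(i)=i-1$, and let
$b_s(i)=2^s\lceil i/2^s\rceil$ for $s\ge0$. Then,
\begin{equation*}
    f(x)-Mf(x)=\sum_{s=0}^{\lceil\log_2d\rceil}\ \sum_{i=1}^d
    q_i\big(f(\pi_{b_s(i)}x)-f(\pi_{b_{s-1}(i)}x)\big).
\end{equation*}
We apply \cref{eq:segment} with $A=0$. For $s=0$, the $i$-th term has norm at
most $\beta(f)\|x_i\|$. For $s\ge1$, split the indices into consecutive
intervals of length $2^s$. The terms in the right half of an interval vanish.
Those in the left half are components of one common difference, and their sum
has norm at most $\beta(f)$ times the norm of the part of $x$ in the right half.
By orthogonality, each inner sum has norm at most $\beta(f)\|x\|$.
\end{proof}

The logarithm in \cref{prop:mask} is attained by linear maps~\cite{KP}. By
\cref{eq:linear}, the mask can therefore be far from the best approximant.

\subsection{Correction}
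\label{sec:correction}

To improve on the mask, we need to measure how quickly the forbidden part of the
Jacobian varies.

\begin{definition}
A {\em modulus} is a nondecreasing function
$\omega\colon(0,\infty)\to[0,\infty)$ such that $\omega(t)/t$ is nonincreasing.
We say that $f\in C^1(X,X)$ {\em has modulus} $\omega$ if
\begin{equation*}
    \|Df(x)-Df(y)\|_V\le\omega(\|x-y\|)
    \quad\text{ for all distinct } x,y\in\B.
\end{equation*}
The {\em truncated Dini integral} of $\omega$ is
\begin{equation*}
    \Omega(d)=\int_{1/d}^1\frac{\omega(t)}{t}\,dt.
\end{equation*}
\end{definition}

We do not require that $\omega$ tend to zero at the origin, so every $f$ has the
constant modulus $2\beta(f)$. Adding a causal $C^1$ map to $f$ preserves its
moduli, so the allowed connections are unconstrained.

The idea of the next proof is to reveal the input layer by layer, on a clock
that advances with the squared norm of what has been revealed. At each dyadic
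scale of this clock, we apply Arveson's formula only to the {\em change} of the
Jacobian since the previous scale.

\begin{theorem}\label{thm:upper}
Let $f\in C^1(X,X)$ have modulus $\omega$. There is a causal map $g$ on $\B$
such that
\begin{equation*}
    \|f(x)-g(x)\|\le\big(\|Df(0)\|_V+14\,\Omega(d)\big)\|x\|
    \quad\text{ for all } x\in\B.
\end{equation*}
In particular, $\dist(f)\le\|Df(0)\|_V+14\,\Omega(d)$.
\end{theorem}
\begin{proof}
{\em The clock.} Given $x\in\B$, let
\begin{equation*}
    \tau_1=0
    \quad\text{ and }\quad
    \tau_{j+1}=\tau_j+\tfrac12\big(\|x_j\|^2+\tfrac1d\big),
\end{equation*}
so that $\tau_{d+1}\le1$. Let $\gamma\colon[0,1]\to\B$ be the path with
$\gamma(\tau_j)=\pi_{j-1}x$ for $1\le j\le d+1$, affine between these times, and
equal to $x$ after $\tau_{d+1}$. It has the following properties.
\begin{itemize}
\item[(a)] The time $\tau_i$ and the restriction of $\gamma$ to $[0,\tau_i]$
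depend only on $\pi_{i-1}x$.
\item[(b)] If $t,t'\ge\tau_i$, then $\gamma(t)-\gamma(t')\in V_{i-1}$.
\item[(c)] $\|\gamma(t)-\gamma(t')\|^2\le\min(1,2|t-t'|)$.
\item[(d)] The squared norms of the increments of $\gamma$ over intervals with
disjoint interiors add up to at most $\|x\|^2$.
\end{itemize}
The first two are immediate. For the others, the increment over an interval is
$\sum_j\lambda_jx_j$, where $\lambda_j\in[0,1]$ is the fraction of
$[\tau_j,\tau_{j+1}]$ covered by the interval. Its squared norm is at most
$\sum_j\lambda_j\|x_j\|^2$, and $\|x_j\|^2\le2(\tau_{j+1}-\tau_j)$.

{\em The approximant.} Let $S=\lceil\log_2(2d)\rceil$. For $0\le s\le S$ and
$1\le i\le d$, let $[a_i^s,b_i^s)\subseteq[0,1)$ be the dyadic interval of
length $2^{-s}$ that contains $\tau_i$. Set
\begin{equation*}
    y_i^s=\gamma(a_i^s),\quad
    z_i^s=\gamma(b_i^s),\quad
    A_i^s=Df(y_i^s),\quad
    E_i^s=\Theta(A_i^s-A_i^{s-1}),
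\end{equation*}
where $A_i^{-1}=0$. Set also $z_i^{S+1}=\gamma(\tau_i)=\pi_{i-1}x$. We define
\begin{equation}\label{eq:approximant}
    g(x)=Mf(x)-\sum_{i=1}^d\sum_{s=0}^Sq_iE_i^s(\pi_{i-1}x-y_i^s).
\end{equation}
As $a_i^s\le\tau_i$, property (a) shows that $g$ is causal.

{\em The error.} Let
\begin{equation*}
    r_i^s=f(z_i^s)-f(z_i^{s+1})-A_i^s(z_i^s-z_i^{s+1})
    \quad\text{ and }\quad
    e_i^s=E_i^s(z_i^s-y_i^s).
\end{equation*}
Since $z_i^0=x$, telescoping and summation by parts give
\begin{equation*}
    f(x)-f(\pi_{i-1}x)
    =\sum_{s=0}^Sr_i^s+\sum_{s=0}^S(A_i^s-A_i^{s-1})(z_i^s-\pi_{i-1}x).
\end{equation*}
By (b), $z_i^s-\pi_{i-1}x\in V_{i-1}$. By \cref{eq:arveson}, the operators
$q_i(A_i^s-A_i^{s-1})$ and $q_iE_i^s$ agree on $V_{i-1}$. Comparing with
\cref{eq:approximant}, we obtain
\begin{equation}\label{eq:error}
    f(x)-g(x)=\sum_{s=0}^S\Big(\sum_{i=1}^dq_ie_i^s+\sum_{i=1}^dq_ir_i^s\Big).
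\end{equation}

{\em The estimate at one scale.} Fix $s$, and let $h_s=\min(1,2^{(1-s)/2})$. We
group the indices $i$ according to the dyadic interval $J$ of length $2^{-s}$
that contains $\tau_i$.

The vector $e_i^s$ is the same for all indices of a group, and $z_i^s-y_i^s$ is
the increment of $\gamma$ over $J$. Furthermore, $\|E_i^0\|=\|Df(0)\|_V$. For
$s\ge1$ we have $|a_i^s-a_i^{s-1}|\le2^{-s}$, hence $\|E_i^s\|\le\omega(h_s)$ by
(c). Orthogonality and (d) yield
\begin{equation*}
    \Big\|\sum_iq_ie_i^0\Big\|\le\|Df(0)\|_V\|x\|
    \quad\text{ and }\quad
    \Big\|\sum_iq_ie_i^s\Big\|\le\omega(h_s)\|x\|\ \text{ for } s\ge1.
\end{equation*}

If $s<S$, then $r_i^s$ vanishes when $\tau_i$ is in the right half of $J$, and
takes a common value when $\tau_i$ is in the left half. Let $k$ be the largest
index of the second kind, if there is one. If $s=S$, the group consists of a
single index $k$, because $\tau_{j+1}-\tau_j\ge2^{-S}$. In both cases, the
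contribution of the group to $\sum_iq_ir_i^s$ has norm at most $\|\pi_kr_k^s\|$.
The vector $z_k^s-z_k^{s+1}$ is the increment of $\gamma$ over a subinterval of
$J$, and it belongs to $V_{k-1}$ by (b). By (c), the segment
$[z_k^{s+1},z_k^s]$ lies within $h_s$ of $y_k^s$. Thus \cref{eq:segment} gives
$\|\pi_kr_k^s\|\le\omega(h_s)\|z_k^s-z_k^{s+1}\|$. Using orthogonality and (d)
again,
\begin{equation*}
    \Big\|\sum_iq_ir_i^s\Big\|\le\omega(h_s)\|x\|.
\end{equation*}

{\em The sum over scales.} By \cref{eq:error}, it remains to show that
$\sum_{s=0}^S\omega(h_s)\le7\,\Omega(d)$. We have $h_0=h_1=1$, and
$\omega(1)\le2\,\Omega(d)$ because $\omega(t)/t\ge\omega(1)$ on $[1/2,1]$. For
$2\le s\le S$,
\begin{equation*}
    \omega(h_s)\le\frac{2}{\log2}\int_{h_s}^{h_{s-1}}\frac{\omega(t)}{t}\,dt,
\end{equation*}
and $h_S\ge(2d)^{-1/2}\ge1/d$. The claim follows, as $4+2/\log2<7$. The bound on
$\dist(f)$ follows from \cref{prop:smoothing}.
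\end{proof}

\subsubsection*{Examples}

A H\"older modulus $\omega(t)=Lt^\alpha$, with $0<\alpha\le1$, has
$\Omega(d)\le L/\alpha$ at every depth. The borderline modulus given by
$\omega(t)=1/\log(e/t)$ for $t\le1$ has $\Omega(d)=\log\log(ed)$.

Suppose next that $\beta(f)\le\varepsilon$ and that $Df$ is $L$-Lipschitz, with
$L\ge2\varepsilon>0$. Then, $f$ has modulus $\min(2\varepsilon,Lt)$, hence
\begin{equation}\label{eq:lipschitz}
    \dist(f)\le\varepsilon\Big(29+28\log\frac{L}{2\varepsilon}\Big).
\end{equation}
For such maps, the Jacobian criterion is stable, uniformly in depth and width.

\section{Obstructions}
\label{sec:obstructions}

In the linear case, the allowed connections can compensate for the forbidden
ones. We now construct a layer for which they cannot. At each time, the input
announces a new sign and repeats all earlier signs. The layer reads the sign of
time $i$ from the inputs at times $j\ge i$, giving little weight to each. Its
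defect is small, but no causal map can predict its output.

\subsection{A convolutional layer}
\label{sec:layer}

Let $n\ge1$ be such that $n(n+1)\le d$. Choose a unit vector in each of
$X_1,\dots,X_{n(n+1)}$, and divide these vectors into $n$ consecutive groups of
size $n+1$. Let $v_j$ be the first vector of group $j$, and let
$\xi_j\colon X\to\R^n$ return the coordinates along the other $n$. Given weights
$K_1\ge\dots\ge K_n\ge0$ and functions $\psi_1,\dots,\psi_n\in C^1(\R^n,\R)$,
we define
\begin{equation}\label{eq:layer}
    F(x)=\frac1{\sqrt n}\sum_{1\le i\le j\le n}
    K_{j-i+1}\,\psi_{j-i+1}\big(\sqrt n\,\xi_j(x)\big)\,v_i.
\end{equation}
This is a nonlinearity applied separately at each time, followed by a
convolution. Its Jacobians have the form
\begin{equation}\label{eq:form}
    T=\sum_{i\le j}v_i\,T_{ij}\,\xi_j,
\end{equation}
where the $T_{ij}$ are linear forms on $\R^n$. For $T=DF(x)$, they are
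$T_{ij}=K_rD\psi_r(\sqrt n\,\xi_j(x))$, with $r=j-i+1$.

\begin{proposition}\label{prop:hilbert}
Let $T$ be as in \cref{eq:form}. If $\|T_{ij}\|\le\kappa/(j-i+1)$ for all
$i\le j$, then $\|T\|_V\le4\kappa$.
\end{proposition}
\begin{proof}
If $l>n(n+1)$, then $\pi_lT(\id-\pi_{l-1})=0$. If $l$ belongs to group $k$, only
the terms with $i\le k\le j$ contribute to this operator. Their norms are at
most $\kappa/(a+b+1)$, where $a=k-i\ge0$ and $b=j-k\ge0$. By Hilbert's
inequality~\cite[Chapter~IX]{HLP}, the matrix $(1/(a+b+1))_{a,b\ge0}$ has norm
less than $4$ on $\ell^2$.
\end{proof}

\begin{proposition}\label{prop:signs}
Suppose that the unit ball of $\R^n$ contains points $u_w$, indexed by
$w\in\{\pm1\}^n$, such that $w_r\psi_r(u_w)\ge1/2$ for all $w$ and $r$. Then,
every causal map $g$ on $\B$ satisfies
\begin{equation*}
    \sup_{x\in\B}\|F(x)-g(x)\|\ge\frac14\sum_{r=1}^nK_r.
\end{equation*}
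\end{proposition}
\begin{proof}
Given $b\in\{\pm1\}^n$, set $b_j=1$ for $j\le0$. Let $x^b\in\B$ be the vector
with
\begin{equation*}
    \xi_j(x^b)=\frac1{\sqrt n}\,u_{(b_j,b_{j-1},\dots,b_{j-n+1})}
    \quad\text{ for } 1\le j\le n,
\end{equation*}
and all other coordinates equal to zero. The entry of $(b_j,b_{j-1},\dots)$ in
position $j-i+1$ is $b_i$. As the weights are nonincreasing,
\begin{equation*}
    b_i\langle F(x^b),v_i\rangle
    \ge\frac1{2\sqrt n}\sum_{r=1}^{n-i+1}K_r
    \ge\frac{n-i+1}{2n\sqrt n}\sum_{r=1}^nK_r.
\end{equation*}
On the other hand, $\langle g(x^b),v_i\rangle$ depends only on
$b_1,\dots,b_{i-1}$. We can thus choose the signs one after the other so that
$b_i\langle g(x^b),v_i\rangle\le0$ for all $i$. Since
$1^2+\dots+n^2\ge n^3/3$, this choice gives
$\|F(x^b)-g(x^b)\|^2\ge\frac1{12}(\sum_rK_r)^2$.
\end{proof}

The hypothesis of \cref{prop:signs} can be met with bounds independent of $n$.
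Take a maximal subset of the unit ball of $\R^n$ that contains $0$ and has
mutual distances at least $1/3$. The balls of radius $1/3$ around its points
cover the unit ball, so it has at least $3^n>2^n$ elements. Choose the $u_w$ to
be distinct nonzero elements. Fix a smooth function $\chi\colon\R\to[0,1]$ that
vanishes on $[1/49,\infty)$ and has $\chi(0)=1$. Let
\begin{equation}\label{eq:decoder}
    \psi_r(y)=\sum_{w\in\{\pm1\}^n}w_r\,\chi(\|y-u_w\|^2).
\end{equation}
The summands have disjoint supports, which avoid the origin. Hence,
$\psi_r(u_w)=w_r$, the function $\psi_r$ vanishes near $0$, and, in operator
norm,
\begin{equation*}
    \|D\psi_r\|\le C_0
    \quad\text{ and }\quad
    \|D^2\psi_r\|\le C_0
\end{equation*}
for a positive integer $C_0$ that depends only on $\chi$.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. For every
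$X=X_1\oplus\dots\oplus X_d$ and every modulus $\omega$, there is a smooth
Lipschitz map $f$ with modulus $\omega$ such that
\begin{equation*}
    Df(0)=0
    \quad\text{ and }\quad
    \dist(f)\ge c\,\Omega(d).
\end{equation*}
\end{theorem}
\begin{proof}
Let $n$ be the largest integer with $n(n+1)\le d$. Define $F$ by
\cref{eq:layer,eq:decoder}, with the nonincreasing weights
$K_r=\omega(r/n)/r$. Then, $F$ is smooth and Lipschitz, and $DF(0)=0$.

Let $x,x'\in X$ with $\rho=\|x-x'\|>0$. The operator $T=DF(x)-DF(x')$ is as in
\cref{eq:form}, with
\begin{equation*}
    \|T_{ij}\|\le C_0K_r\min\big(2,\sqrt n\,\|\xi_j(x-x')\|\big),
    \quad\text{ where } r=j-i+1.
\end{equation*}
We split $T$ in two. For $r\le n\rho$, we have $K_r\le\omega(\rho)/r$. By
\cref{prop:hilbert}, the sum of these terms has defect at most
$8C_0\omega(\rho)$. For $r>n\rho$, we have $K_r\le\omega(\rho)/(n\rho)$, as
$\omega(t)/t$ is nonincreasing. There are at most $n$ such terms for each $j$,
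so the squared Hilbert--Schmidt norm of their sum is at most
\begin{equation*}
    n\cdot\frac{C_0^2\,\omega(\rho)^2}{n^2\rho^2}\cdot n\sum_j\|\xi_j(x-x')\|^2
    \le C_0^2\,\omega(\rho)^2.
\end{equation*}
Therefore,
\begin{equation}\label{eq:modulus}
    \|DF(x)-DF(x')\|_V\le9C_0\,\omega(\|x-x'\|).
\end{equation}
Next, comparing the sum of the weights with an integral,
\begin{equation}\label{eq:weights}
    \sum_{r=1}^nK_r
    \ge\int_1^{n+1}\omega\Big(\frac tn\Big)\frac{dt}t
    \ge\int_1^{n+1}\omega\Big(\frac t{n+1}\Big)\frac{dt}t
    =\Omega(n+1).
\end{equation}
Finally, $d<(n+1)(n+2)\le(n+1)^3$. The substitution $t=s^3$ and the monotonicity
of $\omega$ give $\Omega(d)\le3\,\Omega(n+1)$. By \cref{prop:signs},
$f=F/(9C_0)$ satisfies the claim with $c=1/(108\,C_0)$.
\end{proof}

For $\omega=1$, the map in \cref{thm:lower} has $\beta(f)\le1$. Together with
\cref{prop:mask}, this settles the problem in the class $C^1$, which is the
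setting of~\cite{VB}:
\begin{equation*}
    c\log d\ \le\ \sup_{\beta(f)\le1}\dist(f)\ \le\ 1+\lceil\log_2d\rceil.
\end{equation*}
In the worst case, the mask is thus optimal up to a constant. The same holds if
we require $f$ itself to be a machine. Indeed, $\dist$ and $\beta$ are both
homogeneous, and a small multiple of our example is a contraction.

\subsection{Degree}

Polynomial maps interpolate between Arveson's formula and the $C^1$ case. The
loss stops growing once the depth exceeds the degree.

\begin{theorem}\label{thm:polynomial}
There are universal constants $c',C'>0$ such that, for every
$X=X_1\oplus\dots\oplus X_d$ and every $k\ge2$,
\begin{equation*}
    c'\log\min(k,d)\ \le\ \sup_f\,\dist(f)\ \le\ C'\log\min(k,d),
\end{equation*}
where $f$ ranges over the polynomial maps of degree at most $k$ with
$\beta(f)\le1$.
\end{theorem}
\begin{proof}
By Kellogg's inequality~\cite{Kellogg}, if a real polynomial of degree at most
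$k$ is bounded by $1$ in absolute value on a Euclidean unit ball, then its
gradient is bounded there by $k^2$. We apply this to
$x\mapsto\langle\pi_iDf(x)(\id-\pi_{i-1})v,u\rangle$, for unit vectors $u,v$. It
follows that $f$ has modulus $\min(2,k^2t)$, for which
$\Omega(d)\le\min(2\log d,1+4\log k)$. \Cref{thm:upper} gives the upper bound.

For the lower bound, we replace the functions in \cref{eq:decoder} by
polynomials. Let $R=3\sqrt n$ and $m=18\,C_0^2n^2$. Let $\ell$ be Landau's
kernel, the probability density on $\R^n$ proportional to
$(1-\|z\|^2/R^2)_+^m$. Under $\ell$, the variable $\|z\|^2/R^2$ has the beta
distribution with parameters $n/2$ and $m+1$. Hence,
\begin{equation*}
    \int\|z\|^2\ell(z)\,dz=\frac{R^2n}{n+2m+2}\le\frac1{4C_0^2}.
\end{equation*}
It follows that $|\psi_r*\ell-\psi_r|\le1/2$, while
$\|D(\psi_r*\ell)\|\le C_0$. The support of $\psi_r$ lies in the open ball of
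radius $2$, and $\sqrt n+2\le R$. On the ball of radius $\sqrt n$, the function
$\psi_r*\ell$ therefore equals the polynomial
\begin{equation*}
    p_r(y)=\ell(0)\int\psi_r(z)\big(1-\|y-z\|^2/R^2\big)^m\,dz,
\end{equation*}
whose degree is at most $2m$.

Let $n$ be the largest integer with $36\,C_0^2n^2\le\min(k,d)$, and assume first
that $n\ge1$. Then $n(n+1)\le d$. Define $F$ by \cref{eq:layer}, with $K_r=1/r$
and with $p_r$ in place of $\psi_r$. It has degree at most $k$. By
\cref{prop:hilbert,prop:signs},
\begin{equation*}
    \beta(F)\le4C_0
    \quad\text{ and }\quad
    \dist(F)\ge\tfrac14\log(n+1).
\end{equation*}
This suffices, as $\min(k,d)<36\,C_0^2(n+1)^2$. If $n=0$, then $\min(k,d)$ is
bounded by a universal constant, and we take $f=\id$, for which
$\dist(f)=\beta(f)=1$ by \cref{eq:linear}.
\end{proof}

\subsection{Architecture}

So far, the approximant had to respect the given cofiltration. One might hope to
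do better by choosing another one. In the worst case this does not help,
because rapidly oscillating allowed connections force the architecture.

\begin{theorem}\label{thm:free}
Let $X=\R^d$, with $X_i=\R e_i$. Let $f\in C^1(X,X)$ and $0\le\delta<\dist(f)$.
There is a smooth causal map $h$ such that
\begin{equation*}
    \sup_{x\in\B}\|f(x)+h(x)-g(x)\|>\delta
\end{equation*}
for every machine $g$ of finite depth on $X$, whatever its cofiltration.
\end{theorem}
\begin{proof}
Let $m=2(\delta+\sup_\B\|f\|)$. For $\nu\in\N$, let
\begin{equation*}
    h^\nu(x)=(m+2)\sum_{i=1}^{d-1}\sin(\nu\langle x,e_i\rangle)\,e_{i+1}.
\end{equation*}
Suppose that for every $\nu$ there is a machine $g^\nu$ of finite depth with
$\|f+h^\nu-g^\nu\|\le\delta$ on $\B$. Inserting subspaces into a depth
cofiltration gives again a depth cofiltration. Hence, there is an orthonormal
basis $e_1^\nu,\dots,e_d^\nu$ such that
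\begin{equation}\label{eq:invariance}
    \langle g^\nu,e_i^\nu\rangle
    \text{ is constant in the direction } e_j^\nu
    \text{ whenever } i\le j.
\end{equation}
Passing to a subsequence, we can assume that these bases converge.

We show by descending induction that the limit of $e_j^\nu$ is $\pm e_j$. Assume
this for all indices greater than $j$. Then the orthogonal projection
$\pi_j^\nu$ onto the span of $e_1^\nu,\dots,e_j^\nu$ converges to $\pi_j$. We have
$\|h^\nu-g^\nu\|\le m/2$ on $\B$ and $h^\nu(0)=0$. By \cref{eq:invariance},
\begin{equation*}
    \|\pi_j^\nu h^\nu(te_j^\nu)\|\le m\quad\text{ for all } |t|\le1.
\end{equation*}
The maps $h^\nu$ are uniformly bounded, so $\|\pi_jh^\nu(te_j^\nu)\|\le m+1$ for
large $\nu$ and all $|t|\le1$. For $i<j$, this forces
$|\sin(\nu t\langle e_j^\nu,e_i\rangle)|<1$ for all $|t|\le1$, and thus
$|\langle e_j^\nu,e_i\rangle|<2/\nu$. The limit of $e_j^\nu$ is therefore
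orthogonal to $e_i$ for $i<j$. By the inductive hypothesis, it is also
orthogonal to $e_i$ for $i>j$, so it equals $\pm e_j$.

The maps $g^\nu$ are uniformly bounded on $\B$. Along a further subsequence,
they have a weak-$*$ limit $g$ in $L^\infty(\B,X)$. By the Riemann--Lebesgue
lemma, $h^\nu$ tends to zero in the same topology, so $\|f-g\|\le\delta$ almost
everywhere. Let $\phi$ be a test function on the open unit ball, and let
$i\le j$. By \cref{eq:invariance},
\begin{equation*}
    \int\langle g^\nu,e_i^\nu\rangle\langle\nabla\phi,e_j^\nu\rangle=0,
    \quad\text{ hence }\quad
    \int\langle g,e_i\rangle\,\partial_j\phi=0.
\end{equation*}
Let $\kappa_\eta$ be a smooth probability density supported in $\eta\B$, with
$\eta<1/2$, and let $g_\eta(x)=(g*\kappa_\eta)((1-2\eta)x)$ for $x\in\B$. Then,
$\partial_j\langle g_\eta,e_i\rangle=0$ for $i\le j$. As $\B$ is convex, $g_\eta$
is causal. By uniform continuity of $f$ on $\B$, we have
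$\sup_\B\|f-g_\eta\|\le\delta+o(1)$ as $\eta\to0$. \Cref{prop:smoothing} now
gives $\dist(f)\le\delta$, a contradiction.
\end{proof}

The Jacobians of $f+h$ and $f$ differ by causal operators, so the two maps have
the same defects and moduli. In particular, there is a smooth map on $\R^d$
whose Jacobians on $\B$ are all within $1$ of the strictly lower triangular
matrices, and whose distance from {\em every} machine of finite depth is at
least $\frac c2\log d$.

\section{Equivariant architectures}
\label{sec:equivariant}

The depth of a recurrent machine grows with the length of its input. Bounds
that are independent of the depth allow us to pass to infinite time series. Let
$H$ be a separable, infinite-dimensional real Hilbert space of channels, and let
$X=\ell^2(\Z,H)$. Let $\pi_i$ be the projection onto the times up to $i$.
Causality, defects, and moduli are defined as before, with a supremum over
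$i\in\Z$ in place of the maximum. A map is {\em equivariant} if it commutes with
the shift $U$.

For an equivariant operator $A$, the defect $\|A\|_V$ is the norm of a Hankel
operator. Nehari's theorem, in its vector-valued form~\cite{Nehari,Page},
identifies it with the distance from $A$ to the causal equivariant operators.
The following result determines when a nonlinear version holds.

\begin{theorem}\label{thm:nehari}
Let $\omega$ be a modulus, and let $\Omega(\infty)=\int_0^1\omega(t)\,dt/t$.
\begin{enumerate}
\item Suppose that $\Omega(\infty)<\infty$. For every equivariant
$f\in C^1(X,X)$ with modulus $\omega$, there is a causal equivariant map $g$ on
$\B$ such that
\begin{equation*}
    \|f(x)-g(x)\|\le\big(\|Df(0)\|_V+14\,\Omega(\infty)\big)\|x\|
    \quad\text{ for all } x\in\B.
\end{equation*}
\item Suppose that $\Omega(\infty)=\infty$. There is an equivariant
$f\in C^1(X,X)$, with modulus $\omega$ and $Df(0)=0$, such that $f-g$ is
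unbounded on $\B$ for every causal map $g$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, let $L=\|Df(0)\|_V+14\,\Omega(\infty)$. Fix an orthonormal
basis of $H$. Let $\Pi_n$ be the orthogonal projection onto the sequences
supported in $[-n,n]$ with values in the span of the first $n$ basis vectors. It
commutes with every $\pi_i$, so compressing by $\Pi_n$ does not increase
defects. \Cref{thm:upper}, applied to $\Pi_nf$ on $\Pi_nX$, gives causal maps
$g_n$ such that
\begin{equation*}
    \|\Pi_nf(\Pi_nx)-g_n(\Pi_nx)\|\le L\|x\|\quad\text{ for all } x\in\B.
\end{equation*}
Since $\Pi_nf(\Pi_nx)\to f(x)$, the sequence $g_n(\Pi_nx)$ is bounded. Let
$g_\infty(x)$ be its weak limit along a fixed free ultrafilter. Then $g_\infty$
is causal, and $\|f(x)-g_\infty(x)\|\le L\|x\|$. As $f$ is equivariant, each map
$U^{-k}g_\infty U^k$ has the same two properties. Their pointwise weak average
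with respect to an invariant mean on $\Z$ retains both, and it is equivariant.

For the second claim, write $H=\bigoplus_{n\ge1}(\R\oplus\R^n)$, and accordingly
$X=\bigoplus_nX^{(n)}$. On $X^{(n)}$, let $v_j$ be the unit vector of the scalar
channel at time $j$, and let $\xi_j$ return the other $n$ channels at time $j$.
Define $F_n$ as in the proof of \cref{thm:lower}, but let the sum in
\cref{eq:layer} run over all $i,j\in\Z$ with $0\le j-i<n$. This map is
equivariant. It is $C^1$, because the functions $\psi_r$ vanish at $0$ and have
bounded first and second derivatives. The proofs of \cref{prop:hilbert} and
\cref{eq:modulus} apply unchanged, and give
\begin{equation*}
    \|DF_n(x)\|_V\le4C_0\,\omega(1)
    \quad\text{ and }\quad
    \|DF_n(x)-DF_n(x')\|_V\le9C_0\,\omega(\rho),
\end{equation*}
where $\rho=\|x-x'\|>0$.

To combine these maps, we switch each of them off near the origin. Fix a smooth
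function $\theta\colon\R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on
$[1,\infty)$. Let $\Gamma(x)$ be the operator on $X^{(n)}$ that multiplies the
component at time $i$ by $\theta(\|\pi_{i-1}x\|^2)$. The map $\Gamma$ is $C^1$,
and $\|\Gamma(x)-\Gamma(x')\|\le C_1\min(1,\rho)$, where $C_1$ depends only on
$\theta$. The map $G_n(x)=\Gamma(x)F_n(x)$ is equivariant and $C^1$. In $DG_n$,
the term that contains the derivative of $\Gamma$ is a causal operator, so it
does not affect defects. As $\Gamma(x)$ commutes with every $\pi_i$,
\begin{equation*}
    \|DG_n(x)-DG_n(x')\|_V
    \le9C_0\,\omega(\rho)+4C_0C_1\min(1,\rho)\,\omega(1)
    \le C_2\,\omega(\rho),
\end{equation*}
with $C_2=9C_0+4C_0C_1$. Let
\begin{equation*}
    f(x)=\frac1{4C_2}\bigoplus_{n\ge1}G_n\big(2x^{(n)}\big).
\end{equation*}
Each $G_n$ vanishes on the ball of radius $1/\sqrt2$, so only finitely many
summands are nonzero near any given point. Hence, $f$ is $C^1$ and equivariant,
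with $Df(0)=0$. It has modulus $\omega$, because $\omega(2t)\le2\omega(t)$.

Finally, let $g$ be causal. Consider the inputs $(v_0+x^b)/2\in\B\cap X^{(n)}$,
where $x^b$ is supported at times $1,\dots,n$ and defined as in
\cref{prop:signs}. The operator $\Gamma(v_0+x^b)$ acts as the identity at all
times $i\ge1$. Choosing the signs as in that proposition and using
\cref{eq:weights}, we obtain
\begin{equation*}
    \sup_{x\in\B}\|f(x)-g(x)\|\ge\frac{\Omega(n+1)}{16\,C_2}
    \quad\text{ for every } n.
\end{equation*}
The right-hand side tends to infinity.
\end{proof}

\section{Conclusions}

Finite depth can be read exactly from the Jacobians of a $C^1$ map, but this
criterion is not stable uniformly in the depth. A defect $\varepsilon$ in the
Jacobians can correspond to a distance of order $\varepsilon\log d$ from the
machines of finite depth. In this generality, masking is optimal up to a
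constant. A small amount of additional regularity changes the answer. The
corrected mask of \cref{eq:approximant} then has an error independent of the
depth, and the Dini condition is exactly the regularity required.

Our bounds match up to universal factors, and we have not determined the best
constants. The proof of \cref{thm:upper} relies on the Euclidean norm, both for
orthogonality and for Arveson's formula. On infinite time series, the
approximant is obtained as a weak limit, and we make no claim about its
regularity.

\appendix

\section{Smoothing causal maps}
\label{sec:smoothing}

The approximant in \cref{eq:approximant} may be discontinuous. In finite
dimension, it can be replaced by a smooth machine at an arbitrarily small cost.

\begin{proposition}\label{prop:smoothing}
Let $X=X_1\oplus\dots\oplus X_d$ be finite-dimensional, and let
$f\in C^1(X,X)$. For every causal map $g$ on $\B$,
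\begin{equation*}
    \dist(f)\le\sup_{x\in\B}\|f(x)-g(x)\|.
\end{equation*}
\end{proposition}
\begin{proof}
Extend $g$ to a causal map on $X$ by letting $q_ig(x)$ be $q_ig(\pi_{i-1}x)$ if
$\pi_{i-1}x\in\B$, and zero otherwise. Let $0<\eta<1$. On each $X_j$, choose a
smooth, locally finite partition of unity $(\varphi_{j,p})$, indexed by the
points $p$ of a discrete subset of $X_j$, such that $\varphi_{j,p}$ is supported
within $\eta/\sqrt d$ of $p$. Define
\begin{equation*}
    \tilde g(x)=\sum_{p=(p_1,\dots,p_d)}
    \Big(\prod_{j=1}^d\varphi_{j,p_j}\big((1-\eta)x_j\big)\Big)\,g(p).
\end{equation*}
This map is smooth. It is causal, because $q_ig(p)$ does not depend on
$p_i,\dots,p_d$, and the corresponding factors sum to $1$. For $x\in\B$, every
point $p$ with nonzero weight satisfies $\|p-(1-\eta)x\|\le\eta$, hence $p\in\B$
and $\|p-x\|\le2\eta$. By convexity,
\begin{equation*}
    \|f(x)-\tilde g(x)\|
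    \le\sup_\B\|f-g\|+2\eta\sup_\B\|Df\|.
\end{equation*}
The claim follows by letting $\eta$ tend to zero.
\end{proof}

\end{document}
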